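# Online AUC Maximization without a Buffer: Perceptron Bounds for Prequential AUC

Claude

*Autonomous unpublished manuscript*

## Abstract

On arbitrary streams, online methods for the pairwise hinge loss compare each new example with a buffer of old ones, and their guarantees improve only as the buffer grows. We show that no buffer is needed when the Area Under the ROC Curve (AUC) is computed from the scores that the learner actually issued, with ties counted as one half. Take any stream of $T$ examples in the unit ball of $\mathbb R^d$ whose smaller class has size $n$, and any linear scorer $w$ with average pairwise hinge loss $h$. A deterministic algorithm that stores $O(d\log T)$ numbers achieves $1-\mathrm{AUC}\le h+O(\sqrt{h\varepsilon}+\varepsilon)$, where $\varepsilon=(1+|w|_2^2)/n$. A second algorithm stores only $d+O(\log T)$ numbers and achieves this bound with $2h$ and $\varepsilon\log T$ in place of $h$ and $\varepsilon$. On streams fixed in advance, randomization brings the coefficients of $h$ arbitrarily close to $1/2$ and $1$. For learners with polynomially many score values, in unrestricted dimension, the coefficient $1/2$ and the order of $\varepsilon$ are optimal in the worst case. In contrast, if old examples are re-scored by the current model, as in earlier work, comparable guarantees need memory nearly linear in $T$.

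## 1. Introduction

The Perceptron is the standard example of what online learning can offer. It keeps one weight vector and stores no examples. On every sequence, its number of mistakes is bounded by the hinge loss of any linear classifier plus terms that depend on the norm of that classifier. However, a mistake count says little when one class is rare. Zhao et al. (2011) therefore asked for an online learner whose target is the AUC, whose benchmark is the best pairwise hinge loss in hindsight, and whose memory is small. Their algorithms represent the past by reservoir samples of fixed size.

This goal has proved hard to reach. Kar et al. (2013) found that the original regret proof overlooks the dependence between the model and the buffer. Their corrected bound on the average regret is of order $s^{-1/2}$ for a buffer of size $s$, up to logarithms. Later methods avoid a large buffer by changing to a loss determined by second moments, at the cost of $d^2$ memory, or by assuming independent and identically distributed (i.i.d.) data. To our knowledge, no analogue of the Perceptron theorem is known for AUC in memory close to $d$.

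In this work, we prove such a theorem and identify the obstacle in the earlier formulation. That formulation evaluates a pair by applying the current model to both examples. We instead use the two scores that the learner issued when the examples arrived. The result is the **prequential AUC**, a standard way to evaluate streaming predictors (McMahan et al., 2013; Brzezinski & Stefanowski, 2017). Every positive is still compared with every negative, and the benchmark is unchanged. The new difficulty is that scores cannot be revised, so scores from different models must remain comparable over the whole stream.

We address this with a **ladder** of $O(\log T)$ cost-sensitive classifiers whose cost ratios are powers of two. Each example updates one level of the ladder. The analysis turns these pointwise updates into weights on all pairs, and the weights certify that the pairwise hinge loss is large whenever the learner ranks badly. We then show that all levels can share a single weight vector. In the notation of the abstract, the bounds on $1-\mathrm{AUC}$ are as follows.

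| | Separate updating | Shared updating |
|---|---|---|
| Numbers stored | $O(d\log T)$ | $d+O(\log T)$ |
| Operations per trial | $O(d\log\log T)$ | $O(d+\log T)$ |
| Deterministic bound | $h+O(\sqrt{h\varepsilon}+\varepsilon)$ | $2h+O(\sqrt{h\varepsilon\log T}+\varepsilon\log T)$ |
| Randomized bound | $\frac{1+\delta}{2}h+O_\delta(\varepsilon)$ | $(1+\delta)h+O_\delta(\varepsilon\log T)$ |

The last row holds in expectation on streams fixed in advance, for any constant $\delta>0$. Neither algorithm needs to know $T$, $|w|_2$ or the class ratio. The shared version also converts one run of any online learner with a suitable regret bound into an AUC learner.

The change of formulation is necessary. Under re-scoring, a learner with $S$ bits of memory misranks $\Omega(T^2/S)$ pairs on some stream of constant margin and dimension $O(\log T)$, whenever $T$ is a multiple of $64S$. On the same streams, the scores issued by our first algorithm misrank $O(T)$ pairs, and the algorithm uses polylogarithmically many bits.

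Section 2 discusses related work. Section 3 gives the algorithms and their analysis, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Related Work

Our results draw on three lines of research.

**Online AUC maximization.** Zhao et al. (2011), Wang et al. (2013) and Kar et al. (2013) analyze buffered algorithms. Wang et al. prove Perceptron-type bounds, which either use the entire history or count only the buffered pairs. Gao et al. (2013) use the square loss and store covariance matrices, as does a recent second-order surrogate of the hinge loss (arXiv:2510.21202). Ying et al. (2016) and Yang et al. (2021) reach $O(d)$ memory on i.i.d. data. These works bound a surrogate regret or a population risk, whereas we bound the misranked pairs among issued scores. Our memory lower bound uses an indexing argument, as do Andoni et al. (2020) for streaming SVMs; see also Dagan et al. (2019).

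**Cost-sensitive learning.** Langford & Zadrozny (2005) estimate probabilities from classifiers trained at many cost ratios. PRank (Crammer & Singer, 2001) combines one weight vector with several thresholds to predict ordinal labels. Kotłowski et al. (2011) bound the ranking loss of a fixed scorer by univariate losses, which can be much larger than the pairwise hinge loss (Section 3.1). Kotłowski et al. (2024) optimize confusion-matrix measures of issued predictions on i.i.d. data, and give an adversarial counterexample.

**Calibration.** Our ladder finds two adjacent levels with opposite votes and lets the label decide which one to update. This idea comes from deterministic calibration (Gupta & Ramdas, 2022; Arunachaleswaran et al., 2025). The potential argument is that of the Perceptron (Novikoff, 1962) and of defensive forecasting (Vovk et al., 2005). Gopalan et al. (2022) showed that balancing features within each level makes a predictor competitive for convex pointwise losses. Using the output of a base learner as a test, as we do in Corollary 1, also appears in Farina & Perdomo (2026) and Noarov & Roth (2026). Our contributions are the pair weights of Lemma 1, for which logarithmically many levels suffice, and the inequality of Lemma 4, for which one weight vector suffices.

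## 3. Online AUC Maximization without a Buffer

### 3.1. Problem Definition

At trial $t$, the learner receives $x_t\in\mathbb R^d$ with $|x_t|_2\le1$, issues a score $s_t$, and then receives $y_t\in\{-1,+1\}$. After $T$ trials, let $I_+$ and $I_-$ be the sets of positive and negative trials, of sizes $T_+$ and $T_-$. The number of misranked pairs is

$$M=\sum_{i\in I_+}\sum_{j\in I_-}\Big(\mathbb I_{(s_i<s_j)}+\tfrac12\mathbb I_{(s_i=s_j)}\Big).$$

When both classes occur, the prequential AUC is $1-M/(T_+T_-)$. Counting ties as full errors at most doubles $M$. The benchmark is the pairwise hinge loss

$$H(w)=\sum_{i\in I_+}\sum_{j\in I_-}\max\{0,\,1-w\cdot(x_i-x_j)\}.$$

Every convex $\phi\ge0$ with $\phi(0)=1$ satisfies $\phi(z)\ge\max\{0,1-\kappa z\}$, where $-\kappa$ is a subgradient at zero. Our bounds therefore cover all such surrogates at once, after rescaling $w$ by $\kappa$.

A bound in terms of $H$ does not follow from a classification mistake bound. Suppose $d=1$, the classes have equal size, a fraction $\eta$ of each class lies at $x=0$, and the other examples lie at $x=y$. Every affine classifier has average hinge loss at least $\eta$, while $H(1)/(T_+T_-)=\eta^2$.

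Some limit on score precision is needed to make the problem meaningful. A learner could obtain $M=0$ by placing each score above all earlier negatives and below all earlier positives, but this needs exponentially many possible values. Our algorithms use $O(\log T)$ integer scores.

### 3.2. Online Learning Algorithms for Prequential AUC

Algorithm 1 gives the framework. Levels are indexed by integers. At level $k$, a positive example has weight $r^{-k}$ and a negative example has weight $r^k$. Each level casts a real-valued vote, and the score is the position of a sign change among the votes. The votes need not be monotone in $k$. The deterministic results use $q=1$; larger $q$ is needed only in Section 3.3.

**Algorithm 1** The Ladder Framework

```
Input: an integer q ≥ 1 (default q = 1); set r = 2^(1/(2q))
Initialize A_k = B_k = 0 for every integer k
for t = 1, 2, ... do
  Receive x_t
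  L_t = q(⌊log2 t⌋ + 1),  lo = −L_t,  hi = L_t
  while hi − lo > 1 do
    k = ⌊(lo + hi)/2⌋
    if Vote(k, x_t) ≥ 0 then lo = k else hi = k
  end while
  Issue s_t = lo and receive y_t
  if y_t = +1 then k_t = hi else k_t = lo
  a_t = r^(−y_t k_t)
  UpdateClassifier(x_t, y_t, k_t, a_t)
  Add a_t to A_{k_t} if y_t = +1, and to B_{k_t} otherwise
end for
```

We first analyze the levels, and then give two implementations of **Vote** and **UpdateClassifier**.

#### 3.2.1. Update Levels

For finitely supported vectors indexed by the integers, define

$$\Gamma_{kl}=r^{-|k-l|},\qquad \langle z,z'\rangle=z^\top\Gamma z',\qquad \|z\|^2=\langle z,z\rangle .$$

The matrix $\Gamma$ is positive semidefinite, being the covariance of a stationary autoregressive process with coefficient $1/r$. Its diagonal entries are one, and its row sums are $1+2/(r-1)\le1+4q/\ln2\le7q$. Hence

$$\|z\|^2\le7q|z|_2^2,\qquad |(\Gamma z)_k|\le\|z\|. \tag{1}$$

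Since the entries of $\Gamma$ are positive, $0\le z\le z'$ coordinatewise implies $|z|_2\le\|z\|\le\|z'\|$. We write $e_k$ for a coordinate vector and set

$$\Delta=A-B,\qquad m=\tfrac12(A+B),\qquad Q=\|m\|^2.$$

The value $Q$ never decreases. In the algorithms these symbols denote current values. In the bounds they denote values after trial $T$, unless stated otherwise.

**Lemma 1.** *For $i\in I_+$ and $j\in I_-$, let $c_{ij}=a_ia_j\Gamma_{k_ik_j}$. Then $0\le c_{ij}\le1$, and*

$$M\le\sum_{i,j}c_{ij}=\langle A,B\rangle=Q-\tfrac14\|\Delta\|^2 .$$

*Proof.* By definition,

$$c_{ij}=r^{k_j-k_i-|k_j-k_i|}=\min\{1,r^{2(k_j-k_i)}\}. \tag{2}$$

We have $s_i=k_i-1$ and $s_j=k_j$. If $s_i<s_j$, then $c_{ij}=1$. If $s_i=s_j$, then $c_{ij}=r^{-2}\ge1/2$. This proves the inequality. The identities follow by grouping trials by level and writing $A=m+\Delta/2$, $B=m-\Delta/2$. □

Call an implementation *admissible* if one can associate with the state after each trial a Euclidean vector $Z_t$ with the following properties. First, $Z_0=0$, and $Z_t$ contains the current $\Delta$ among its coordinates. Second, for each trial there is a vector $\zeta_t$ such that

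$$|\zeta_t|_2^2\le2,\qquad Z_{t-1}\cdot\zeta_t=\mathrm{Vote}(k_t,x_t),\qquad |Z_t|_2\le|Z_{t-1}+y_ta_t\zeta_t|_2. \tag{3}$$

A single weight $a_t$ can be of order $\sqrt t$. The next lemma shows that the squared weights nevertheless have bounded average.

**Lemma 2.** *Let $W_t=\sum_{\tau\le t}a_\tau^2$. For an admissible implementation, after every trial $t$,*

$$|Z_t|_2^2\le128qt,\qquad W_t\le33qt,\qquad \|\Delta\|\le30q\sqrt t .$$

*Proof.* The definition of $L_t$ gives $t<r^{2L_t}\le2t$. When the binary search stops, one of two cases holds.

- We have $y_t\mathrm{Vote}(k_t,x_t)\le0$. Then (3) gives $|Z_t|_2^2\le|Z_{t-1}|_2^2+2a_t^2$.
- We have $k_t=y_tL_t$. Then $a_t<t^{-1/2}$, so $|Z_t|_2\le|Z_{t-1}|_2+\sqrt{2/t}$.

By induction,

$$|Z_t|_2\le\sqrt{2W_t}+\sum_{\tau\le t}\sqrt{2/\tau}\le\sqrt{2W_t}+\sqrt{8t}. \tag{4}$$

For either label, $a_\tau^2-1=y_\tau a_\tau(r^{-k_\tau}-r^{k_\tau})$. Summing over trials gives

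$$W_t-t=\sum_{|k|\le L_t}\Delta_k(r^{-k}-r^k).$$

Since $1-r^{-2}=1-2^{-1/q}\ge1/(2q)$,

$$\sum_{|k|\le L_t}(r^{-k}-r^k)^2\le2\sum_{k=1}^{L_t}r^{2k}\le\frac{4t}{1-r^{-2}}\le8qt .$$

Put $\nu=|Z_t|_2/\sqrt t$. The Cauchy–Schwarz inequality yields

$$W_t/t\le1+\sqrt{8q}\,\nu. \tag{5}$$

If $\nu>\sqrt8$, then (4) and (5) give $(\nu-\sqrt8)^2\le2+2\sqrt{8q}\,\nu$, and so $\nu\le2\sqrt8+2\sqrt{8q}$. Thus $\nu^2\le128q$ in all cases. The other two claims follow from (5) and (1). □

We will repeatedly use the fact that, for $b,c\ge0$,

$$Q\le b\sqrt Q+c\quad\Longrightarrow\quad\sqrt Q\le b+\sqrt c. \tag{6}$$

#### 3.2.2. Update Classifier

By Lemma 1, it remains to bound $Q$ in terms of $H(w)$. We give two ways to do so.

**Separate Updating.** In the first approach, each level is a Perceptron with its own weight vector $v_k$ and bias $\Delta_k$.

**Algorithm 2** Separate Updating

```
State: a vector v_k in R^d for each level, initially 0
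Vote(k, x):                    return v_k · x + Δ_k
UpdateClassifier(x, y, k, a):  v_k = v_k + y a x
```

This implementation is admissible. Let $Z$ consist of the blocks $(v_k,\Delta_k)$, and let $\zeta_t$ equal $(x_t,1)$ in block $k_t$ and zero elsewhere.

**Lemma 3.** *With separate updating, $V=\sum_{i,j}c_{ij}(x_i-x_j)$ satisfies $|V|_2\le43q\sqrt{TQ}$.*

*Proof.* Let $X_k^\pm=\sum_{t\in I_\pm:\,k_t=k}a_tx_t$. Then $v_k=X_k^+-X_k^-$ and $|X_k^++X_k^-|_2\le2m_k$. By the symmetry of $\Gamma$,

$$V=\sum_{k,l}\Gamma_{kl}\big(X_k^+B_l-X_k^-A_l\big)=\sum_{k,l}\Gamma_{kl}\Big(v_km_l-\tfrac12(X_k^++X_k^-)\Delta_l\Big).$$

Set $z_k=|v_k|_2+|\Delta_k|$. The triangle inequality gives $|V|_2\le\langle z,m\rangle\le\|z\|\sqrt Q$. By (1) and Lemma 2, $\|z\|^2\le14q|Z_T|_2^2\le1792q^2T$. □

**Theorem 1.** *With separate updating, for every stream in the unit ball, every $T$ and every $w\in\mathbb R^d$,*

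$$\sqrt M\le\sqrt Q\le\sqrt{H(w)}+q\,(43|w|_2+15)\sqrt T .$$

*In particular, for $q=1$ and $T_+,T_-\ge1$,*

$$\sqrt{1-\mathrm{AUC}}\le\sqrt{\frac{H(w)}{T_+T_-}}+(43|w|_2+15)\sqrt{\frac1{T_+}+\frac1{T_-}} .$$

*Proof.* Since $c_{ij}\in[0,1]$,

$$H(w)\ge\sum_{i,j}c_{ij}\big(1-w\cdot(x_i-x_j)\big)=Q-\tfrac14\|\Delta\|^2-w\cdot V .$$

Lemmas 2 and 3 give $Q\le H(w)+225q^2T+43q|w|_2\sqrt{TQ}$. Now apply (6) and Lemma 1. □

**Remark.** The theorem holds even if $y_t$ is chosen after $s_t$ is seen. For $q=1$, the algorithm stores $O(\log T)$ vectors and evaluates $O(\log\log T)$ votes per trial. It also needs no irrational arithmetic. Multiplying level $k$ by $r^{|k|}$ preserves the sign of its vote and turns its two weights into $1$ and $2^{|k|}$. With $b$-bit fixed-point features, the exact state therefore takes $O(d(b+\log T)\log T)$ bits.

**Shared Updating.** The proof of Lemma 3 depends on the $v_k$ through one combination, $\sum_k(\Gamma m)_kv_k$. Its coefficients are known only at the end of the stream. The second approach weights each example by the *current* coefficient and keeps only the resulting sum.

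**Algorithm 3** Shared Updating

```
State: one vector v in R^d, initially 0
Vote(k, x):                    return Δ_k + (Γm)_k (v · x) / (1 + Q)
UpdateClassifier(x, y, k, a):  g = a (Γm)_k;  v = v + y g x
```

Let $g_t$ be the value of $g$ at trial $t$, so that $v=\sum_ty_tg_tx_t$. Each vote is nondecreasing in $v\cdot x$, so the score at each trial is a nondecreasing step function of a single linear model. All needed entries of $\Gamma m$ are obtained by one forward and one backward geometric recursion. A trial therefore takes $O(d+q\log T)$ operations.

To see that this implementation is admissible, take

$$Z=\Big(\Delta,\ \frac{v}{\sqrt{1+Q}}\Big),\qquad \zeta_t=\Big(e_{k_t},\ \frac{(\Gamma m)_{k_t}\,x_t}{\sqrt{1+Q}}\Big),$$

where $\zeta_t$ uses the values before trial $t$. By (1), $|\zeta_t|_2^2\le2$, and $Z_{t-1}\cdot\zeta_t$ is the vote. If $Q$ were held fixed, the update would add $y_ta_t\zeta_t$ to $Z$. The increase of $Q$ can only shorten the result.

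The next lemma shows that using current coefficients costs a factor of two in the leading term, for every order of arrival. Let $\Lambda=\log_2(2T)$. For real numbers $f_1,\dots,f_T$, write $H(f)=\sum_{i\in I_+,\,j\in I_-}\max\{0,1-f_i+f_j\}$.

**Lemma 4.** *There is an absolute constant $C_0$ such that, with shared updating, all $D\ge 0$ and $f_1,\dots,f_T\in[-D,D]$ satisfy*

$$Q\le2H(f)+2\sum_{t=1}^Ty_tg_tf_t+C_0(1+D)\,q^{3/2}\big(\sqrt{\Lambda TQ}+T\big).$$

*Proof.* We first prove an inequality for the auxiliary weights

$$\hat g_t=\tfrac12a_t^2+\sum_{\tau<t:\ y_\tau=y_t}a_ta_\tau\Gamma_{k_tk_\tau}.$$

For a set $E$ of trials with a common label, let $a(E)=\sum_{t\in E}a_te_{k_t}$. Dropping the terms with $\tau\notin E$ shows that

$$\sum_{t\in E}\hat g_t\ge\tfrac12\|a(E)\|^2, \tag{7}$$

with equality for $E=I_+$ and $E=I_-$. In particular,

$$\sum_t\hat g_t=\tfrac12\big(\|A\|^2+\|B\|^2\big)\ge Q,\qquad \sum_ty_t\hat g_t=\langle m,\Delta\rangle. \tag{8}$$

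Put $z_t=f_t-y_t/2$ and $R=D+1/2$. Then $|z_t|\le R$, and the hinge loss of the pair $(i,j)$ is $\max\{0,z_j-z_i\}$. For $\theta\in[-R,R]$, define

$$F=a(\{i\in I_+:z_i>\theta\}),\qquad G=a(\{j\in I_-:z_j>\theta\}).$$

Apply (7) to the positives with $z_i>\theta$ and to the negatives with $z_j\le\theta$. This gives

$$\begin{aligned}-\sum_ty_t\hat g_t\,\mathbb I_{(z_t>\theta)}&\le\tfrac12\|B\|^2-\tfrac12\|B-G\|^2-\tfrac12\|F\|^2\\&=\langle A-F,G\rangle-\langle\Delta,G\rangle-\tfrac12\|F-G\|^2\\&\le\sum_{i,j}c_{ij}\,\mathbb I_{(z_i\le\theta<z_j)}+2\|\Delta\|\sqrt Q .\end{aligned}$$

The last step uses the positive semidefiniteness of $\Gamma$ and the bound $0\le G\le2m$.

Integrate over $\theta\in[-R,R]$. The indicator on the left integrates to $z_t+R$. Since $c_{ij}\le1$, the sum on the right integrates to at most $H(f)$. Hence

$$\tfrac12\sum_t\hat g_t-\sum_ty_t\hat g_tf_t-R\sum_ty_t\hat g_t\le H(f)+4R\|\Delta\|\sqrt Q .$$

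By (8) and Lemma 2,

$$\tfrac12Q\le H(f)+\sum_ty_t\hat g_tf_t+150qR\sqrt{TQ}. \tag{9}$$

It remains to replace $\hat g_t$ by $g_t$. If $\Delta'$ is the value of $\Delta$ before trial $t$, then

$$\hat g_t-g_t=\tfrac12y_ta_t(\Gamma\Delta')_{k_t}+\tfrac12a_t^2 .$$

By (1) and Lemma 2, $|(\Gamma\Delta')_{k_t}|\le30q\sqrt T$. At most $2L_T+1\le3q\Lambda$ levels are used, so

$$\sum_ta_t=2\sum_km_k\le2\sqrt{3q\Lambda}\,|m|_2\le2\sqrt{3q\Lambda Q}.$$

Together with $W_T\le33qT$, this yields

$$\sum_t|\hat g_t-g_t|\le52q^{3/2}\sqrt{\Lambda TQ}+17qT .$$

Substituting into (9) and using $|f_t|\le D$ completes the proof. □

For a single level, discarding $\|F-G\|^2$ and integrating amounts to the nonnegativity of the energy distance (Székely & Rizzo, 2013).

**Theorem 2.** *There is an absolute constant $C$ such that, with shared updating, for every stream in the unit ball, every $T$ and every $w\in\mathbb R^d$,*

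$$\sqrt M\le\sqrt Q\le\sqrt{2H(w)}+Cq^{3/2}(1+|w|_2)\sqrt{T\log_2(2T)} .$$

*Proof.* Apply Lemma 4 with $f_t=w\cdot x_t$ and $D=|w|_2$. By Lemma 2,

$$\sum_ty_tg_tf_t=w\cdot v\le D\sqrt{128qT(1+Q)}\le12D\sqrt q\,\big(\sqrt{TQ}+T\big).$$

Thus $Q\le2H(w)+\beta(\sqrt{\Lambda TQ}+T)$, where $\beta=(C_0+24)(1+D)q^{3/2}\ge1$. By (6), $\sqrt Q\le\sqrt{2H(w)}+2\beta\sqrt{\Lambda T}$. □

Lemma 4 does not use linearity, so it also gives a general reduction. Let $\mathcal F$ be a class of functions with values in $[-1,1]$ on any domain. A *base learner* sees $x_t$, outputs $p_t\in[-1,1]$, and then receives a real number $\gamma_t$. Suppose that on every sequence

$$\sum_{t=1}^T\gamma_t\big(f(x_t)-p_t\big)\le\rho\Big(\sum_{t=1}^T\gamma_t^2\Big)^{1/2}\qquad\text{for all }f\in\mathcal F. \tag{10}$$

For example, scale-free online linear optimization gives $\rho=O(\sqrt{\log N})$ for the convex hull of $N\ge2$ functions (Orabona & Pál, 2018).

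**Corollary 1.** *Run shared updating with $q=1$ on the one-dimensional features $p_t$, and pass $\gamma_t=y_tg_t$ to a base learner satisfying (10). This adds $O(\log T)$ numbers to the memory of the base learner. For every stream, every $f\in\mathcal F$ and every $D\ge0$,*

$$\sqrt M\le\sqrt{2H(Df)}+O\Big(\big((1+D)\sqrt\Lambda+D\rho\big)\sqrt T\Big),$$

*where $H(Df)$ is the pairwise hinge loss of the scores $Df(x_t)$.*

*Proof.* Here $v=\sum_t\gamma_tp_t$. By (1) and Lemma 2, $\sum_t\gamma_t^2\le QW_T\le33TQ$. Therefore (10) gives

$$\sum_ty_tg_tf(x_t)\le\sqrt{128T(1+Q)}+\rho\sqrt{33TQ}.$$

Apply Lemma 4 with $f_t=Df(x_t)$, followed by (6) and Lemma 1. □

### 3.3. Randomized Scores

When $A$ and $B$ are close, $Q$ counts each pair of distinct levels in both orders, although only one order is misranked. This slack is absent for equal or adjacent levels. A small random perturbation recovers it there too.

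Fix an integer $J\ge1$ and run either implementation with $q=J^2$. Issue $s_t+U_t$ in place of $s_t$, where the $U_t$ are independent and uniform on $\{1,\dots,J\}$. The updates do not use $U_t$.

**Theorem 3.** *Let $0<\delta\le1$ and $J=\lceil11/\delta\rceil$. For every stream in the unit ball that is fixed in advance, and every $w$, the perturbed scores satisfy*

$$\mathrm E[M]\le\tfrac{1+\delta}2H(w)+C_\delta(1+|w|_2^2)\,T$$

*with separate updating, and*

$$\mathrm E[M]\le(1+\delta)H(w)+C_\delta(1+|w|_2^2)\,T\log_2(2T)$$

*with shared updating. Here $C_\delta$ is polynomial in $1/\delta$, and the number of levels is $O(\delta^{-2}\log (2T))$.*

*Proof.* For integers $u$, let $\psi(u)=\Pr(U_1-U_2<u)+\frac12\Pr(U_1-U_2=u)$. Then

$$\psi(u)+\psi(-u)=1,\qquad\psi(u+1)\le\psi(u)+1/J,\qquad\psi(u)=0\ \text{ for }u\le-J .$$

The expected loss of the pair $(i,j)$ is $\psi(k_j-k_i+1)$. If it is nonzero, then $k_i-k_j\le J$, and (2) gives $c_{ij}\ge r^{-2J}=2^{-1/J}$. Let $\bar m_k=\max\{A_k,B_k\}=m_k+|\Delta_k|/2$. We obtain

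$$\mathrm E[M]\le2^{1/J}\sum_{k,l}\Gamma_{kl}\,\bar m_k\bar m_l\,\psi(l-k+1)\le2^{1/J}\Big(\frac12+\frac1J\Big)\|\bar m\|^2 .$$

The second inequality averages the terms $(k,l)$ and $(l,k)$.

By (1) and Lemma 2, $\|\bar m\|\le\sqrt Q+15q\sqrt T$. Insert the bound on $\sqrt Q$ from Theorem 1 or Theorem 2, and use $(a+b)^2\le(1+1/J)a^2+(1+J)b^2$. Since $2^{1/J}\le1+1/J$, the coefficient of $H(w)$, or of $2H(w)$ respectively, is at most

$$\tfrac12(1+1/J)^2(1+2/J)\le\tfrac12(1+11/J)\le\tfrac12(1+\delta).$$

The remaining terms have the stated form. □

## 4. Lower Bounds

In this section, we show that the first bound of Theorem 3 is essentially optimal, and that no comparable result holds in small memory under re-scoring.

### 4.1. Optimality of the Bound

The following result allows unlimited time and memory.

**Theorem 4.** *Consider any randomized learner whose scores lie in a fixed set of $K\ge2$ values.*

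*(a) If $\ln K\le T/2$, there is a stream with $H(0)\le T^2/4$ and $\mathrm E[M]\ge T^2/8-T\sqrt{T\ln K}$.*

*(b) If $512\ln K\le D^2\le T$, there are a stream in the unit ball of $\mathbb R^T$ and a vector $w$ with $|w|_2\le D$, $H(w)=0$ and $\mathrm E[M]\ge D^2T/18$.*

*Proof.* Fix the features in advance. Let $b_t=\mathbb I_{(y_t=+1)}$ be independent Bernoulli variables of mean $p$, and suppose $\mu=pT\ge\ln K$. By antisymmetry,

$$T_+T_--2M=\sum_{i,j=1}^Tb_i(1-b_j)\,\mathrm{sign}(s_i-s_j)=\sum_{j=1}^T\sum_{i=1}^T(b_i-p)\,\mathrm{sign}(s_i-s_j).$$

The right side is at most $T\max_\sigma Y_\sigma$, where $Y_\sigma=\sum_i(b_i-p)\,\mathrm{sign}(s_i-\sigma)$ and $\sigma$ ranges over the $K$ score values.

Each $s_i$ is chosen before $b_i$ is revealed. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathrm E[e^{\lambda Y_\sigma}]\le e^{\lambda^2\mu}$ for $0<\lambda\le1$. Hence $\mathrm E[\max_\sigma Y_\sigma]\le(\ln K)/\lambda+\lambda\mu$. Taking $\lambda=\sqrt{(\ln K)/\mu}$ gives

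$$\mathrm E[M]\ge\tfrac12\mu(1-p)(T-1)-T\sqrt{\mu\ln K}. \tag{11}$$

For (a), take $x_t=0$ and $p=1/2$. Then $H(0)=T_+T_-\le T^2/4$ on every stream, and (11) implies the claim for some stream.

For (b), take $x_t=e_t$ and $\mu=D^2/2$. Then $p\le1/2$ and $\mu\ge256\ln K>144$, so (11) gives $\mathrm E[M]\ge\mu T/8$. We have $M\le TT_+$, and

$$\mathrm E\big[T_+\mathbb I_{(T_+>2\mu)}\big]\le2\,\mathrm{Var}(T_+)/\mu\le2 .$$

Thus some stream with $T_+\le2\mu$ has $\mathrm E[M]\ge\mu T/8-2T\ge\mu T/9$. On this stream, $w=\sum_{i\in I_+}e_i$ has $H(w)=0$ and $|w|_2^2\le D^2$. □

**Remark.** Part (a) rules out any coefficient below $1/2$ when $\ln K=o(T)$. Part (b) shows that the term $|w|_2^2T$ is necessary in the stated range, and it persists when the positive class is larger. Indeed, append up to $T$ positives whose feature is one new coordinate vector. Adding that vector to $w$ keeps $H(w)=0$ and raises $|w|_2^2$ by one, while $M$ cannot decrease.

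### 4.2. The Cost of Re-scoring

In the formulation of Zhao et al. (2011), the learner chooses a scoring function $f_t$ before it sees $x_t$. Every pair of opposite labels whose later member is $x_t$ is then evaluated by $f_t$. Let $M^{\mathrm{re}}$ be the total number of pairs misranked in this way, with ties counted as one half. The cumulative pairwise hinge loss of the learner is at least $M^{\mathrm{re}}$. We allow $f_t$ to be an arbitrary function, and we give the learner a clock and its random bits for free.

**Theorem 5.** *Suppose the learner keeps at most $S\ge1$ bits between trials, and $T$ is a multiple of $64S$. There are a stream in the unit ball, with $d=O(\log T)$ and $T_+=T_-$, and a vector $w$ such that*

$$|w|_2\le6,\qquad H(w)=0,\qquad \mathrm E[M^{\mathrm{re}}]\ge\frac{T^2}{512\,S}.$$

*Proof.* Let $N=32S$. Choose unit vectors $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_{4T}$ whose pairwise inner products are at most $1/14$ in absolute value. By Hoeffding's inequality, normalized random sign vectors have this property with positive probability for a suitable $d=O(\log T)$. Put $x(i,j)=(\alpha_i+\beta_j)/2$.

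Draw $\sigma_1,\dots,\sigma_N$ and $j_1,\dots,j_{T/2}$ uniformly from $\{1,\dots,4T\}$, and draw $I$ uniformly from $\{1,\dots,N\}$, all independently. The first half of the stream contains $T/(2N)$ negative copies of each $x(i,\sigma_i)$. The second half consists of the positives $x(I,j_1),\dots,x(I,j_{T/2})$.

Call the stream *good* if no $j_\tau$ equals $\sigma_I$. This has probability at least $7/8$. Let $w=4(\alpha_I-\beta_{\sigma_I})$, so that $|w|_2\le6$. On a good stream, $w$ gives every positive a score of at least $2(1-3/14)=11/7$, and every negative a score of at most $2\cdot4/14=4/7$. Hence $H(w)=0$.

Fix the learner's random bits, and let $\Xi$ be its state after the first half. The $\sigma_i$ are independent, so their mutual informations with $\Xi$ sum to at most $S\ln2$. Let $\sigma'$ be a new independent uniform index. By Pinsker's inequality and concavity, the total variation distance between $(\Xi,I,\sigma_I)$ and $(\Xi,I,\sigma')$ is at most

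$$\sqrt{S\ln2/(2N)}\le1/8 .$$

The function used for the $\tau$-th positive is determined by $\Xi,I,j_1,\dots,j_{\tau-1}$. Given these variables, $j_\tau$ and $\sigma'$ are exchangeable. The expected loss on the pair $\big(x(I,j_\tau),x(I,\sigma')\big)$ is therefore exactly $1/2$. Replacing $\sigma'$ by $\sigma_I$ loses at most $1/8$, and discarding streams that are not good loses at most another $1/8$. Summing over the positives and the copies of $x(I,\sigma_I)$ gives

$$\mathrm E\big[M^{\mathrm{re}}\,\mathbb I_{(\text{good})}\big]\ge\frac T2\cdot\frac T{2N}\cdot\frac14=\frac{T^2}{512\,S}.$$

Averaging over the learner's random bits, some good stream attains this bound. □

**Remark.** The hard streams have $H(w)=0$, so no multiple of the hinge loss can absorb this error. A bound on $M^{\mathrm{re}}$ of the form in Theorem 1 requires $\Omega(T)$ bits, and one of the form in Theorem 2 requires $\Omega(T/\log T)$ bits. Taking $d$ to be a power of four makes the features exact fixed-point numbers. On the same streams, separate updating then attains $M=O(T)$ with $O(\log^3T)$ bits.

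## 5. Conclusion

This paper gave Perceptron bounds for prequential AUC. On every stream in the unit ball, the number of pairs misranked by the issued scores is controlled by the pairwise hinge loss and the norm of any linear scorer, with no stored examples. One weight vector and $O(\log T)$ scalars suffice for a leading coefficient of two, and $O(\log T)$ vectors suffice for a coefficient of one. On streams fixed in advance, randomization nearly halves both coefficients. Under re-scoring, guarantees of this form need nearly linear memory in $T$.

Our bounds compare with the hinge loss of a linear scorer rather than with its AUC, and they do not address the held-out AUC of the final model. The constants are not optimized, and we report no experiments. It remains open whether $O(d+\log T)$ stored numbers suffice for a coefficient close to $1/2$.
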